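# The exact minimax ratio of principal component analysis for Gaussian samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $x_1,\dots,x_n$ be an i.i.d. sample from a $d$-dimensional centered normal distribution with unknown positive definite covariance, and let $k<\min(n,d)$. An estimator of a $k$-dimensional subspace is measured by the ratio of its expected reconstruction error to the least possible error. We prove that principal component analysis minimizes the worst case of this ratio for all such $n,k,d$. We then prove that the worst case tends to $1/(1-\sqrt\gamma)$ as $n\to\infty$ with $k/n\to\gamma<1$, however $d>k$ varies. No eigenvalue gap or decay is assumed. Thus, for fixed $\varepsilon$ and $k\to\infty$, the ratio $1+\varepsilon$ takes $(1+o(1))k(1+1/\varepsilon)^2$ observations. The main step is a new inequality for the Marchenko–Pastur equation.

## 1 Introduction

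Let $x_1,\dots,x_n$ be an i.i.d. sample from $N(0,\Sigma)$, where the unknown $d\times d$ matrix $\Sigma$ has eigenvalues $t_1\ge\dots\ge t_d>0$. Put $S=\frac1n\sum_i x_ix_i^\top$. The risk and the empirical risk of a $k$-dimensional subspace $H$ are
$$R(H)=\mathbb E\operatorname{dist}(x,H)^2,\qquad R_{\rm emp}(H)=\frac1n\sum_{i=1}^n\operatorname{dist}(x_i,H)^2 ,$$
where $x$ is a fresh observation. The least risk is $R_k^*=\sum_{j>k}t_j$. Principal component analysis (PCA) returns the minimizer $\hat H_k$ of $R_{\rm emp}$. How close to $R_k^*$ can one get from $n$ observations? The question asks for the *minimax ratio*
$$\mathcal M(n,k,d)=\inf_{\tilde H}\ \sup_{\Sigma}\ \frac{\mathbb E R(\tilde H)}{R_k^*},$$
where $\tilde H$ runs over all estimators of a $k$-dimensional subspace.

Akama [1] compared $R$ with $R_{\rm emp}$ for the identity covariance. He combined Vapnik's relative deviation inequality [19] with a bound of order $(k+1)(d-k+1)$ on the VC dimension, and asked for better inequalities for the unbounded loss of PCA. Additive risk bounds for bounded data are in [4]. For sub-Gaussian data, Reiß and Wahl [16] bound the excess risk, and Milbradt and Wahl [14] bound the ratio under conditions on the eigenvalues. Precise risk asymptotics under a spectral gap are in [8, 20].

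Two results of numerical linear algebra apply to every $\Sigma$. The sketching theorem of Cohen, Elder, Musco, Musco and Persu [6] gives $R(\hat H_k)\le(1+\varepsilon)R_k^*$ with high probability if $n\ge Ck/\varepsilon^2$, for an unspecified $C$. Halko, Martinsson and Tropp [10] obtain the ratio $1+k/(n-k-1)$ for the span of the whole sample, whose dimension exceeds $k$. To our knowledge, neither the value of $\mathcal M$ nor an estimator attaining it was known.

We show that PCA attains $\mathcal M(n,k,d)$ whenever $k<\min(n,d)$ (Theorem 1). Our main result, Theorem 4, is that
$$\mathcal M(n,k,d)=\frac1{1-\sqrt{k/n}}+o(1)\qquad(n\to\infty), \tag{1}$$
uniformly in $d>k$ and $k\le\gamma_1n$, for each fixed $\gamma_1<1$.

The worst case occurs already in dimension $k+1$, with one small eigenvalue at a threshold of Baik–Ben Arous–Péché type [2]. The behavior of that example is familiar [3, 15]. What is new is that no other covariance, in any dimension, is asymptotically worse.

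A uniform comparison of $R$ with $R_{\rm emp}$ does not give (1). Its best factor is $(1-\sqrt{k/n})^{-2}$ (Theorem 2), the square of the true ratio. We instead pass to the limiting spectral problem and prove that adding a coordinate of variance $t$ raises the risk by at most $t/(1-\sqrt\gamma)$, whatever the other variances are.

Section 2 recalls the tools. Section 3 proves the optimality of PCA, and Section 4 the concentration inequality. Section 5 treats the limiting risk, and Section 6 proves (1). The last section discusses model selection and open questions.

## 2 Random matrix theory

Let $Z$ be an $n\times m$ matrix with i.i.d. $N(0,1)$ entries. The identity matrix of size $m$ is $E_m$, and $\mathbb C^+$ is the upper half plane. The total mass of a measure $\nu$ is $|\nu|$.

**Proposition 1** ([7, Theorem II.13], [10, Proposition 10.4]). *Let $m\le n$. With probability at least $1-2e^{-u^2/2}$, all singular values of $Z$ are within $\sqrt m+u$ of $\sqrt n$. If $n-m\ge4$ and $u\ge1$, then*
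$$\mathbb P\Big(\sigma_{\min}(Z)^{-1}\ge \frac{e\sqrt n\,u}{n-m+1}\Big)\le u^{-(n-m+1)}.$$

**Proposition 2** ([9, 18], [10, §10]). *Let $g\in\mathbb R^n$ and $h\in\mathbb R^m$ be independent standard normal vectors. For compact $\mathcal Y\subset\mathbb R^m$,*
$$\mathbb P\Big(\min_{y\in\mathcal Y}|Zy|<a\Big)\le2\,\mathbb P\Big(\min_{y\in\mathcal Y}\big(|g||y|-h^\top y\big)\le a\Big).$$
*For positive semidefinite $D$, we have $\|ZD^{1/2}\|\le\sqrt{\operatorname{tr}D}+2\sqrt{n\|D\|}$ with probability at least $1-e^{-n/2}$.*

**Proposition 3** (eigenvector moment flow [5]). *Let $A$ be symmetric with distinct eigenvalues. Let $B_q$ be the Brownian motion on symmetric matrices for which $B_1$ has density proportional to $e^{-\operatorname{tr}B^2/4}$. Almost surely the eigenvalues $\ell_1(q)>\dots>\ell_d(q)$ of $A+B_q$ never collide. For its unit eigenvectors $u_i(q)$ and any fixed symmetric $D$, the conditional expectations $\phi_i(q)=\mathbb E[u_i^\top Du_i\mid\ell(\cdot)]$ satisfy*
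$$\phi_i'=\sum_{j\ne i}\frac{\phi_j-\phi_i}{(\ell_i-\ell_j)^2}.$$

**Proposition 4** ([13], [17, Theorem 1.1 and §4]). *Let $\nu$ be a finite measure on $(0,\infty)$. For $z\in\mathbb C^+$, the equation $z=s\big(1-\int\frac t{t-s}\,d\nu\big)$ has a unique solution $s(z)\in\mathbb C^+$. We have $1/s(z)=\int\frac{d\mu(\lambda)}{z-\lambda}$ for a probability measure $\mu$ on $[0,\infty)$ with $\mu(\{0\})=(1-|\nu|)_+$. The function $1/s$ extends continuously to $\mathbb R\setminus\{0\}$. If $z>0$ is outside $\operatorname{supp}\mu$, then $s(z)$ is outside $\operatorname{supp}\nu$.*

## 3 Eigenvectors of the data covariance matrix and risks

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S$, with orthonormal eigenvectors $v_i$, and put $r_i=v_i^\top\Sigma v_i$. Then
$$R_{\rm emp}(\hat H_k)=\sum_{i>k}\lambda_i,\qquad R(\hat H_k)=\sum_{i>k}r_i .$$

**Theorem 1.** *Let $1\le k<\min(n,d)$, and let $dO$ be the Haar measure on the orthogonal group. Every estimator $\tilde H$, possibly randomized, satisfies*
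$$\int\mathbb E_{O\Sigma O^\top}R(\tilde H)\,dO\ \ge\ \mathbb E_\Sigma R(\hat H_k).$$
*Hence $\mathcal M(n,k,d)=\sup_\Sigma\mathbb ER(\hat H_k)/R_k^*$. Moreover $\mathbb Er_1\ge\dots\ge\mathbb Er_{\min(n,d)}$.*

For $\lambda\in\mathbb R^d$, let $f_i(\lambda)$ be the mean of $(U^\top\Sigma U)_{ii}$ when the orthogonal matrix $U$ has Haar density proportional to
$$\exp\Big(-\frac n2\operatorname{tr}\Sigma^{-1}U\operatorname{diag}(\lambda)U^\top\Big). \tag{2}$$

**Lemma 1.** *If $\lambda_1\ge\dots\ge\lambda_d$, then $f_1(\lambda)\ge\dots\ge f_d(\lambda)$.*

*Proof.* By continuity we may assume that the $t_j$ are distinct. Apply Proposition 3 with $A=-n\Sigma^{-1}$ and $D=\Sigma$, so that $\phi_i(0)=t_i$. Put $c_{ij}=(\ell_i-\ell_j)^{-2}$.

The differences $\psi_i=\phi_i-\phi_{i+1}$ solve a linear system with continuous coefficients. The coefficient of $\psi_m$ in $\psi_i'$ is $\sum_{j\le m}(c_{ij}-c_{i+1,j})$ for $m<i$, and $\sum_{j>m}(c_{i+1,j}-c_{ij})$ for $m>i$. Both are nonnegative, so all $\psi_i$ stay nonnegative.

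Given $\ell(1)=\lambda$, the eigenvector matrix of $A+B_1$ has the law (2), up to the signs of its columns. Thus $f_i(\lambda)=\mathbb E[\phi_i(1)\mid\ell(1)=\lambda]$. This proves the claim for almost every $\lambda$, and continuity gives the rest. □

*Proof of Theorem 1.* Draw $O$ from the Haar measure and sample with covariance $O\Sigma O^\top$. Write $S=V\operatorname{diag}(\lambda)V^\top$. The posterior law of $U=O^\top V$ is (2), which is invariant under sign changes of columns. So the posterior mean of the covariance is $V\operatorname{diag}(f(\lambda))V^\top$.

By Lemma 1 and Ky Fan's maximum principle, the first $k$ columns of $V$ span a minimizer of the posterior risk. This span is $\hat H_k$, whose expected risk does not depend on $O$. Likewise $\mathbb Er_i=\mathbb Ef_i(\lambda)$ for $i\le\min(n,d)$. □

## 4 A concentration inequality for the empirical risks

**Theorem 2.** *Let $k<\min(n,d)$ and $u>0$. With probability at least $1-e^{-u^2/2}$, every $k$-dimensional subspace $H$ satisfies*
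$$\Big|\sqrt{R_{\rm emp}(H)/R(H)}-1\Big|\le\frac{\sqrt{k+1}+u+3}{\sqrt n}.$$

The coefficient of $\sqrt{k+1}$ is optimal. Indeed, for $\Sigma=E_{k+1}$ the least value of $R_{\rm emp}/R$ is the smallest eigenvalue of $S$, which tends to $(1-\sqrt\gamma)^2$ when $k/n\to\gamma$.

*Proof.* We use the independence that underlies Gaussian embeddings of distances to flats (cf. [12]). Let $G$ be a standard normal $(k+1)\times d$ matrix, independent of the sample. Let $P$ be the projection onto $H$. Choose a unit vector $a\perp GH$ as a function of $GP$, and put $\xi=G^\top a$. Since $G(E_d-P)$ is independent of $GP$, we have $\xi\sim N(0,E_d-P)$. Hence
$$R(H)=\mathbb E_G\,\xi^\top\Sigma\xi,\qquad R_{\rm emp}(H)=\mathbb E_G\,\xi^\top S\xi. \tag{3}$$

For every $H$, the vector $\xi$ lies in the row space of $G$. Let $\sigma_\pm$ be the extreme values of $(y^\top Sy/y^\top\Sigma y)^{1/2}$ on that space. Given $G$, they are distributed as the extreme singular values of $Z/\sqrt n$ with $m=k+1$. Put $D=(\sqrt n\max_\pm|\sigma_\pm-1|-\sqrt{k+1}-u)_+$. Proposition 1 gives $\mathbb ED^4\le16e^{-u^2/2}$.

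The weight $W=\xi^\top\Sigma\xi/R(H)$ satisfies $\mathbb E_GW=1$ and $\mathbb E_GW^2\le3$. By (3) and the triangle inequality in the $W$-weighted $L^2$ space,
$$\sqrt n\,\Big|\sqrt{R_{\rm emp}(H)/R(H)}-1\Big|\le\sqrt{k+1}+u+(\mathbb E_GWD^2)^{1/2}.$$
The last term is at most $(3\mathbb E_GD^4)^{1/4}$, which does not depend on $H$. By Markov's inequality, this exceeds $3$ with probability at most $\frac{48}{81}e^{-u^2/2}$. □

The same argument lets us pass from probability to expectation.

**Lemma 2.** *Fix $\gamma_1<1$. For large $n$, all $k\le\gamma_1n$, all $d>k$ and all $\Sigma$, we have $\mathbb ER(\hat H_k)^2\le C(\gamma_1)(R_k^*)^2$.*

*Proof.* By (3) and Cauchy–Schwarz, $R(H)\le R_{\rm emp}(H)(3\mathbb E_G\sigma_-^{-4})^{1/2}$ for all $H$. If $H^*$ minimizes $R$, then $R_{\rm emp}(\hat H_k)\le R_{\rm emp}(H^*)$ and $\mathbb ER_{\rm emp}(H^*)^4\le105(R_k^*)^4$. Proposition 1 bounds $\mathbb E\sigma_-^{-8}$. Apply Cauchy–Schwarz once more. □

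## 5 The limiting risk of PCA

A *spectrum* is a pair $(b,\nu)$, where $b\ge0$ and $\nu$ is a measure on $(0,\infty]$ with $\int\min(t,1)\,d\nu<\infty$ and $\nu(\{\infty\})<1$. The number $b$ records the variance carried by vanishing eigenvalues. We omit it when it is zero. Convergence of spectra means weak convergence of $b\delta_0+\frac t{1+t}\nu$ on $[0,\infty]$. Put
$$c(s)=-\frac bs+\int\frac t{t-s}\,d\nu(t),$$
with integrand $1$ at $t=\infty$. For $z<0$, the equation
$$z=s\,(1-c(s)) \tag{4}$$
has a unique negative solution $s(z)$. Indeed, with $g=-1/s$ it reads $|z|g+c(-1/g)=1$, and the left side increases from $\nu(\{\infty\})$ to $\infty$. Write $w(z)=z/s(z)$.

From now on $\Sigma$ is diagonal, and $X$ is the matrix with rows $x_i^\top$. Let $\mu_n$ be the empirical eigenvalue distribution of $K=XX^\top/n$, and let $\beta_n=\frac1n\sum_{i\le d}r_i\delta_{\lambda_i}$. The next lemma is a form of the theorems of Marchenko–Pastur [13] and Ledoit–Péché [11]. We prove it because neither $\Sigma$ nor $d/n$ is bounded here.

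**Lemma 3.** *Suppose $\frac1n\sum_j\delta_{t_j}$ converges to a spectrum $(b,\nu)$. Then $\mu_n$ and $\beta_n$ converge vaguely on $[0,\infty)$, in probability, to the measures $\mu$ and $\beta$ given by*
$$\frac1{s(z)}=\int\frac{d\mu(\lambda)}{z-\lambda},\qquad \frac1{w(z)}=\frac1{1-\nu(\{\infty\})}+\int\frac{d\beta(\lambda)}{\lambda-z}. \tag{5}$$

*Proof.* Write the $j$-th column of $X$ as $\sqrt{t_j}\,Z_j$, and let $K_j$ be $K$ with that column omitted. Fix $a>0$. Put $g_n=\frac1n\operatorname{tr}(K+a)^{-1}$ and $q_j=\frac1nZ_j^\top(K_j+a)^{-1}Z_j$. Schur's formula gives $((S+a)^{-1})_{jj}=1/(a+at_jq_j)$, whence
$$1-ag_n=\frac1n\sum_j\frac{t_jq_j}{1+t_jq_j},\qquad \int\frac{d\beta_n(\lambda)}{\lambda+a}=\frac1{an}\sum_j\frac{t_j}{1+t_jq_j}.$$

Choose $M$ with $\nu([M,\infty])<1$. The columns with $t_j\ge M$ contribute to $K$ a matrix of rank at most $(1-\epsilon)n$, for some $\epsilon>0$. The other columns contribute trace $O(n)$. So $g_n$ is bounded away from zero in probability.

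We have $|\operatorname{tr}(K_j+a)^{-1}-ng_n|\le1/a$. By Bernstein's inequality, $q_j-g_n\to0$ in probability uniformly over the $O(n)$ indices with $t_j\ge1$. For the other indices, use $\mathbb E|q_j-g_n|=O(n^{-1/2})$ and $\sum_{t_j<1}t_j=O(n)$. Thus $q_j$ may be replaced by $g_n$ in both sums.

It follows that $g_n\to-1/s(-a)$ and $1+\int\frac{d\beta_n}{\lambda+a}\to1/w(-a)$. Convergence of Stieltjes transforms gives vague convergence. The constant in (5) is found by letting $z\to-\infty$. □

Every spectrum is such a limit, so (5) always defines $\mu$ and $\beta$. They depend continuously on the spectrum in the vague topology, and $|\mu|=1-\nu(\{\infty\})$. By (5), $s$ extends to a map $\mathbb C^+\to\mathbb C^+$ satisfying (4). The imaginary part of (4) gives
$$\int\frac{t^2}{|t-s(z)|^2}\,d\nu<1\qquad(z\in\mathbb C^+). \tag{6}$$
We record two consequences.

**(i)** *The measure $\beta$ has no atom in $(0,\infty)$.* Take $M$ as above. By (6) and Cauchy–Schwarz, $|c(s(z))|\le\nu([M,\infty])^{1/2}+O(1/|s(z)|)$ when $|s(z)|$ is large. So $s(z)$ is bounded for bounded $z$, and $1/w$ is bounded near each positive point.

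**(ii)** *If $b=0$ and $\nu$ is finite, then $|1-w|\le|\nu|^{1/2}$. On $(0,\infty)$, the function $w$ has continuous nonzero boundary values, $\mu$ has a continuous density, and*
$$d\beta=\frac{\lambda}{|w(\lambda)|^2}\,d\mu. \tag{7}$$
The bound follows from (6). The rest follows from Proposition 4, the boundedness in (i), and Stieltjes inversion. An atom of $\nu$ at $\infty$ is removed by dividing (4) by $1-\nu(\{\infty\})$.

Call a finite measure *regular* if it is supported on a compact interval in $(0,\infty)$ and dominates a positive multiple of Lebesgue measure on that interval. The following is the limiting form of the upper bound in (1).

**Theorem 3.** *Let $\nu=\nu^++\nu^-$ be regular, where $\nu^\pm$ are nonzero positive measures and $|\nu^+|=\gamma<1$. If $y>0$ and $\mu((y,\infty))\ge\gamma$, then*
$$\beta([0,y])\le\frac1{1-\sqrt\gamma}\int t\,d\nu^-(t).$$

We prove this by switching on $\nu^-$ gradually. First we locate the cut between the retained and the discarded eigenvalues. For regular $\nu$ and $z\in\mathbb C^+$,
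$$\int\log(z-\lambda)\,d\mu=\log s+\frac zs-1+\int\log\Big(1-\frac ts\Big)d\nu,\qquad s=s(z). \tag{8}$$
Indeed, (4) says that the right side is stationary in $s$. So both sides have derivative $1/s$, and their difference vanishes at infinity.

Suppose $0<\gamma<\min(1,|\nu|)$. Choose $z_0>0$ with $\mu((z_0,\infty))=\gamma$, and put $s_0=s(z_0)$. The imaginary part of (8) at $z_0$ is $\pi\gamma$.

If $s_0$ were real, it would lie outside the supporting interval of $\nu$, by (6), Fatou's lemma and regularity. The imaginary part of (8) would then be $0$, $\pi|\nu|$ or $\pi$, which is impossible. Hence $s_0\in\mathbb C^+$, the density of $\mu$ at $z_0$ is positive, and $z_0$ is unique.

Define
$$\theta=\arg s_0,\qquad\alpha(y)=-\arg(y-s_0)\in(0,\pi),\qquad\omega(t)=\pi-\theta-\alpha(t).$$
For $t>0$, the numbers $\theta,\alpha(t),\omega(t)$ are the angles of the triangle with vertices $0,t,s_0$. Formula (8) becomes
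$$\pi\gamma=\theta+\operatorname{Im}\frac{z_0}{s_0}+\int\omega\,d\nu. \tag{9}$$

The function $1/(1-c)$ maps $\mathbb C^+$ to itself and is analytic at infinity, with value $1$. So there is a finite, compactly supported positive measure $\zeta$ on $\mathbb R$ with
$$\frac1{1-c(s)}=1+\int\frac{d\zeta(y)}{y-s}. \tag{10}$$
The cost per unit variance of a new coordinate of variance $t$ will turn out to be
$$h(t)=\frac1\pi\Big(\alpha(t)+\int\frac{\alpha(t)-\alpha(y)}{y-t}\,d\zeta(y)+\frac{|s_0|^2}{z_0}\,\frac{\omega(t)}t\Big).$$
Divided differences are read as derivatives on the diagonal.

**Lemma 4.** *For every $t>0$, we have $h(t)\le1/(1-\sqrt\gamma)$.*

*Proof.* The claim is invariant under dilation, so let $s_0=p+i$, where $p=\cot\theta$. For real $y$ put $u=y-p=\cot\alpha(y)$, so that $1/(y-s_0)=(u+i)/(1+u^2)$. Define
$$d\eta_0=\frac{y\,d\nu(y)}{1+u^2},\qquad d\eta_1=\frac{d\zeta(y)}{1+u^2},\qquad m_j=|\eta_j|.$$
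Take real and imaginary parts in $1-c(s_0)=z_0/s_0$ and in (10) at $s_0$. This gives
$$m_0=z_0\sin^2\theta,\qquad m_1=\frac1{z_0},\qquad\int(p+u)\,d\eta_0=\int(p-u)\,d\eta_1=1. \tag{11}$$
Put $\tau=\tan(\theta/2)$ and $\Phi=\tan(\alpha/2)$. Let $T_j=m_j^{-1}\int\Phi\,d\eta_j$.

*Step 1: a bound in terms of $\eta_1$.* Put $C(a)=a\cot a$ and $\Delta=\alpha(t)-\alpha(y)$. The addition formula for the cotangent gives
$$\frac{1+u^2}{y-t}=u+\cot\Delta,\qquad\frac{1+p^2}t=p+\cot\omega(t).$$
Multiply the term $\alpha(t)$ in $h$ by $\int(p-u)\,d\eta_1=1$ and collect terms. We obtain
$$\pi h(t)=\int\big[C(\Delta)+C(\omega(t))-C(\pi-\theta)-C(\alpha(y))\big]\,d\eta_1(y).$$

Now $C\le1$ on $(-\pi,\pi)$, and $1-C(a)\le\frac\pi2\tan\frac a2$ on $(0,\pi)$. The latter says that $\frac\pi2(1-\cos a)-\sin a+a\cos a\ge0$. This holds because the function vanishes at $0$ and $\pi$ and has derivative $(\frac\pi2-a)\sin a$. Therefore
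$$h(t)\le\frac{m_1}2\Big(\frac1\tau+T_1\Big). \tag{12}$$

*Step 2: passage from $\eta_1$ to $\eta_0$.* For every $C^1$ function $F$,
$$\int F\,d\zeta-\int F(y')\,y'd\nu(y')+\iint\frac{F(y)-F(y')}{y-y'}\,d\zeta(y)\,y'd\nu(y')=0.$$
For $F(y)=1/(y-s)$ this is (10). Expansion at $s=\infty$ gives it for polynomials, and approximation gives the general case.

Take $F=\Phi/(1+u^2)$, and let primes denote values at $y'$. Using (11) to write the first two terms as double integrals, we get
$$\iint(\Phi-\Phi')\big(\cot\theta-\cot(\alpha-\alpha')\big)\,d\eta_1(y)\,d\eta_0(y')=0.$$
With $x=\tan\frac{\alpha-\alpha'}2=\frac{\Phi-\Phi'}{1+\Phi\Phi'}$, this reads
$$\iint(1+\Phi\Phi')\big(x^2+(\tau^{-1}-\tau)x-1\big)\,d\eta_1d\eta_0=0.$$
Since $x^2\ge2\tau x-\tau^2$, it follows that $\iint(1+\Phi\Phi')(x-\tau)\,d\eta_1d\eta_0\le0$. That is, $T_1-T_0\le\tau(1+T_0T_1)$, or equivalently
$$(\tau^{-1}+T_1)(1-\tau T_0)\le\tau^{-1}+\tau=\frac2{\sin\theta}.$$

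We have $\tau T_0<1$, because $\alpha<\pi-\theta$ on the support of $\eta_0$. So (11) and (12) give $h(t)\le\sin\theta/(m_0(1-\tau T_0))$.

Write $\langle\cdot\rangle$ for the mean under $y\,d\eta_0(y)$, a probability measure by (11). For $y>0$ we have $y=\sin\omega/(\sin\alpha\sin\theta)$. The half-angle formulas then give
$$\frac{1-\tau\Phi}{y\sin\theta}=\frac{\sin(\alpha/2)}{\cos(\theta/2)\cos(\omega/2)}=1-\tau\tan\frac\omega2 .$$
Hence
$$h(t)\le\frac1{1-\langle\tau\tan(\omega/2)\rangle}. \tag{13}$$

*Step 3: comparison with $\gamma$.* Put $A(a)=a-\sin a\cos a$. We have
$$d\nu=\frac{\sin^2\theta}{\sin^2\omega}\,y\,d\eta_0,\qquad \operatorname{Im}\frac{z_0}{s_0}=-\langle1/y\rangle=-\sin^2\theta\,\langle p+\cot\omega\rangle.$$
So (9) becomes
$$\pi\gamma=\Big\langle A(\theta)+\sin^2\theta\,\frac{A(\omega)}{\sin^2\omega}\Big\rangle .$$
The integrand divided by $\tan^2(\omega/2)$ equals
$$A(\theta)\cot^2\frac\omega2+\sin^2\theta\,\frac{A(\omega)}{4\sin^4(\omega/2)}. \tag{14}$$

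In the last fraction, the numerator and the denominator vanish at $0$, and the ratio of their derivatives is the decreasing function $\cot(\omega/2)$. Thus (14) decreases in $\omega$. At $\omega=\pi-\theta$ it equals $\pi\tau^2$, since $A(\theta)+A(\pi-\theta)=\pi$. Consequently
$$\gamma\ge\langle\tau^2\tan^2(\omega/2)\rangle\ge\langle\tau\tan(\omega/2)\rangle^2,$$
and (13) finishes the proof. □

*Proof of Theorem 3.* For $0<q\le1$, the measure $\nu_q=\nu^++q\nu^-$ is regular. Let $\mu_q,\beta_q$ be its limiting measures, and let $z_q$ be its cut. Put $\Psi(q)=\beta_q([0,z_q])$. Then $\beta([0,y])\le\Psi(1)$.

For small $q$ we have $\mu_q((0,z_q])=q|\nu^-|$. Also $|w|$ is bounded below by (ii), so $\beta_q(\{0\})=0$, and the cuts $z_q$ are bounded. By (7), $\Psi(q)\to0$ as $q\to0$.

Fix $q$, and use the notation of Lemma 4 for $\nu_q$. Join a point $z_-<0$ to $z_0$ by a path in $\mathbb C^+$. Along it,
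$$\frac{dz}{ds}=1-\int\frac{t^2}{(t-s)^2}\,d\nu_q\ne0.$$
This follows from (6) inside $\mathbb C^+$ and from (5) at $z_-$. At $z_0$, the integral in (6) equals $1$ and $(t-s_0)^2$ is never positive. So $s$ is smooth in $(z,q)$ along the whole path. Since the density of $\mu_q$ at the cut is positive, $z_q$ and $\Psi$ are smooth.

At fixed $z$, equation (4) gives $\partial_qs=s\,\frac{ds}{dz}\int\frac t{t-s}\,d\nu^-$. Moreover $\beta_q([0,z_0])=\frac1\pi\operatorname{Im}\int_{z_-}^{z_0}\frac sz\,dz$. At fixed $z_0$, its $q$-derivative is therefore
$$\frac1\pi\int t\,\operatorname{Im}\int_{s(z_-)}^{s_0}\frac{ds}{(t-s)(1-c(s))}\,d\nu^-(t)
=\frac1\pi\int t\Big(\alpha(t)+\int\frac{\alpha(t)-\alpha(y)}{y-t}\,d\zeta(y)\Big)d\nu^-(t).$$
Here we used (10) and partial fractions. The starting point lies to the left of $\operatorname{supp}\zeta$, because $c<1$ on $(-\infty,s(z_-)]$.

By the stationarity in (8), the $q$-derivative of $\mu_q((z_0,\infty))$ is $\frac1\pi\int\omega\,d\nu^-$. The cut moves to the right to compensate. By (7), this motion adds $\frac{|s_0|^2}{\pi z_0}\int\omega\,d\nu^-$ to $\Psi'$. Altogether $\Psi'(q)=\int t\,h(t)\,d\nu^-(t)$. Apply Lemma 4 and integrate over $q$. □

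## 6 The minimax ratio

**Theorem 4.** *Let $n\to\infty$, let $k=k_n\ge1$ satisfy $k/n\to\gamma\in[0,1)$, and let $d=d_n>k$ be arbitrary. Then*
$$\mathcal M(n,k,d)=\sup_\Sigma\frac{\mathbb ER(\hat H_k)}{R_k^*}\longrightarrow\rho:=\frac1{1-\sqrt\gamma}.$$

Passing to subsequences gives the uniform form (1). Since $\mathcal M$ does not increase with $n$, we also obtain the following.

**Corollary 1.** *Fix $\varepsilon>0$. As $k\to\infty$, uniformly in $d>k$, the least $n$ with $\mathcal M(n,k,d)\le1+\varepsilon$ is $(1+o(1))\,k\,(1+1/\varepsilon)^2$.*

Consider any sequence of covariances, scaled so that $R_k^*=n$. We pass to subsequences freely. For random quantities, $o(1)$ means convergence to zero in probability, and inequalities hold with probability tending to one.

Theorem 3 cannot see the part of $R_k^*$ carried by $o(n)$ eigenvalues. We treat that part by the Schur complement method for spiked models [3, 15].

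Suppose $t_k\to\infty$. Along a subsequence, the spectrum of $\Sigma/t_k$ converges to a measure $\bar\nu$ of mass $\gamma$ on $[1,\infty]$. Bars will denote the objects attached to $\bar\nu$. By (ii), $|\bar w|\ge1/\rho$. So near $0$ the function $\bar s$ is the analytic local inverse of (4). It follows that
$$\bar\mu(\{0\})=1-\gamma,\qquad\bar\beta(\{0\})=0,\qquad z_e:=\inf(\operatorname{supp}\bar\mu\setminus\{0\})\in(0,\infty].$$
By (5), on $(0,z_e)$ we have $1/\rho\le\bar w\le1$, and $\bar s$ increases from $0$. By Proposition 4, it stays below $a:=\inf\operatorname{supp}\bar\nu$.

**Lemma 5.** *In this setting, fix $0<z_*<z_e$, and let $L_n\to\infty$ with $L_n=o(t_k)$. Uniformly in $i>k$ and $L_n\le\lambda\le z_*t_k$, the following hold with $z=\lambda/t_k$.*

*(a) If $\lambda_i\ge\lambda$, then $\lambda\le(1+o(1))\,\bar w(z)\,t_i$.*

*(b) If $\lambda_i=\lambda$, then $r_i=(1+o(1))\,\lambda/\bar w(z)^2$.*

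*In addition:*

*(c) If $z_e<\infty$, then $\mathbb Er_k\le(\rho+o(1))\,\bar s(z_e)\,t_k$.*

*Proof.* Choose $a_n\to a$ so that $I=\{j\le k:t_j\ge a_nt_k\}$ has $k-o(n)$ elements. Let $J$ be the complement of $I$. Subscripts $I,J$ select columns of $X$ and diagonal blocks of $S$ and $\Sigma$.

We first show that $\lambda_{\min}(S_I)/t_k\ge z-o(1)$ for each $z\in(0,z_e)$. Put $s=\bar s(z)<a$. Apply Proposition 2 to the vectors $y=(\Sigma_I/t_k)^{1/2}v$ with $|v|=1$. By Cauchy–Schwarz and the law of large numbers,
$$\frac{(h^\top y)^2}n\le\Big(\frac1n\sum_{j\in I}\frac{t_jh_j^2}{t_j-st_k}\Big)(|y|^2-s)=(\bar c(s)+o(1))(|y|^2-s).$$
For $\kappa\ge\kappa'\ge0$, we have $\sqrt\kappa\,|y|-\sqrt{\kappa'(|y|^2-s)}\ge\sqrt{(\kappa-\kappa')s}$. Take $\kappa=|g|^2/n$ and $\kappa'=\bar c(s)+o(1)$. The claim follows because $s(1-\bar c(s))=z$.

Put $Y=X_I/\sqrt n$ and $B=(S_I-\lambda)^{-1}Y^\top$, and define
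$$H_1=E_n-YB,\qquad H_2=\lambda B^\top B,\qquad H_3=B^\top\Sigma_IB.$$
Proposition 1 gives $\Sigma_I\preceq CS_I$. Together with the bound on $\lambda_{\min}(S_I)$, this shows that the $H_m$ and their $z$-derivatives have bounded norms on $[0,z_*]$.

Apply Lemma 3 to $\Sigma_I/t_k$. By Vitali's theorem, the convergence of the Stieltjes transforms extends to $[0,z_*]$, with derivatives. Hence $\frac1n\operatorname{tr}H_m\to\chi_m$ uniformly, where
$$\chi_1=\bar w,\qquad\chi_2=-z\bar w'\ge0,\qquad\chi_3=\bar s'-1.$$

Split $J$ into $N=\{j\in J:t_j>\sqrt{L_n}\}$ and its complement $F$. Then $|N|=o(n)$, and $Z_N=X_N\Sigma_N^{-1/2}$ is independent of $Y$. Bernstein's inequality on a net of size $9^{|N|}$, and a fine grid in $z$, give
$$\sup_z\|Z_N^\top H_mZ_N/n-\chi_mE_{|N|}\|=o(1).$$
Also $\|\Sigma_F\|\le\sqrt{L_n}$ and $\operatorname{tr}\Sigma_F\le n$, so Proposition 2 gives $\|X_F\|^2/n=o(L_n)$. Thus, uniformly in $v\in\mathbb R^J$, with $y=X_Jv/\sqrt n$ and $Q=v^\top\Sigma_Jv$,
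$$y^\top H_my=\chi_mQ+o(Q+\lambda|v|^2). \tag{15}$$

(a) The Schur complement of the positive definite block $S_I-\lambda$ in $S-\lambda$ has quadratic form $y^\top H_1y-\lambda|v|^2$. If $\lambda_i\ge\lambda$, this form is nonnegative on a subspace of dimension $i-|I|$. That subspace contains a nonzero $v$ supported on the indices $j\ge i$. For it $Q\le t_i|v|^2$, and (15) gives the claim.

(b) Write the unit eigenvector as $(-By,v)$. Then
$$\lambda|v|^2=y^\top H_1y,\qquad\lambda(1-|v|^2)=y^\top H_2y,\qquad r_i=Q+y^\top H_3y. \tag{16}$$
By (15), $\lambda=(1+o(1))(\bar w-z\bar w')Q$ and $r_i=(1+o(1))\bar s'Q$. It remains to note that $\bar s'=(\bar w-z\bar w')/\bar w^2$.

(c) Fix $y>z_e$ and $0<\epsilon<\bar\mu((0,y))$, and put $k'=k-\lfloor\epsilon n\rfloor$. By Lemma 3, $\lambda_{k'+1}\le yt_k$, and so $R(\hat H_{k'})/(nt_k)\le\bar\beta([0,y])+o(1)$.

Since $\epsilon<\gamma-\bar\nu(\{\infty\})$, we have $t_{k'}=O(t_k)$ and $R^*_{k'}=O(nt_k)$. By Lemma 2, the bound therefore holds in expectation. The monotonicity in Theorem 1, together with (7), now gives
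$$\limsup\frac{\mathbb Er_k}{t_k}\le\frac{\bar\beta([0,y])}\epsilon\le\frac{\bar\mu((0,y))}\epsilon\max_{z_e\le z\le y}\frac z{|\bar w(z)|^2}.$$
Let $\epsilon\uparrow\bar\mu((0,y))$ and then $y\downarrow z_e$. The right side tends to $\bar s(z_e)/\bar w(z_e)\le\rho\,\bar s(z_e)$. □

*Proof of Theorem 4.* We begin with the upper bound $\mathbb ER(\hat H_k)\le(\rho+o(1))n$. Since $R_k^*=n$, we may assume that $\nu_n=\frac1n\sum_j\delta_{t_j}$ converges to a spectrum $(b,\nu)$ with $\nu(\{\infty\})\le\gamma$. By Lemma 2, $R(\hat H_k)/n$ is uniformly integrable.

*Case 1: $\nu(\{\infty\})<\gamma$.* Then $y_0=\inf\{y\ge0:\mu([0,y])>1-\gamma\}$ is finite. By Lemma 3, $\lambda_{k+1}\le y_0+o(1)$, and so
$$R(\hat H_k)/n\le\beta([0,y_0])+o(1).$$
If $y_0=0$, then $\mu(\{0\})>0$. In that case $1/w$ is bounded on the negative axis, and $\beta(\{0\})=0$.

Otherwise fix $0<y<y_0$. Choose $M$ with $\nu([M,\infty])<\gamma$, and then $\gamma'$ strictly between these two numbers. Make $\nu_n$ regular by adding a multiple of Lebesgue measure on an interval, with mass and first moment $o(1)$.

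The resulting measures still converge to $(b,\nu)$. Since $\mu([0,y])<1-\gamma'$, they eventually satisfy the hypothesis of Theorem 3 with $\gamma'$. Take for $\nu^+$ the uppermost mass $\gamma'$ of $\nu_n$. Then $\int t\,d\nu^-\le1+M(\gamma-\gamma')+o(1)$, and vague continuity gives
$$\beta([0,y))\le\frac{1+M(\gamma-\gamma')}{1-\sqrt{\gamma'}}.$$
Let $\gamma'\uparrow\gamma$ and $y\uparrow y_0$. By (i), $\beta([0,y_0])\le\rho$.

*Case 2: $\nu(\{\infty\})=\gamma$.* For each fixed $M$, only $o(n)$ of $t_1,\dots,t_k$ are below $M$. Hence $T:=b+\int_{(0,\infty)}t\,d\nu\le1$. As $s\to-\infty$, we have $c(s)=\gamma+(T+o(1))/|s|$. By (4) and (5), this gives $|\beta|=T/(1-\gamma)\le\rho T$.

If $t_k$ is bounded, then so is $\lambda_{k+1}$, by interlacing and Proposition 2. Lemma 3 then finishes the case.

Suppose instead that $t_k\to\infty$. Choose $L_n\to\infty$ so slowly that $L_n=o(t_k)$ and
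$$\sum_{\lambda_i\le L_n}r_i\le(\rho T+o(1))\,n. \tag{17}$$
Let $N^-=\{i>k:t_i>\sqrt{L_n}\}$. This set has $o(n)$ elements, and the definition of $T$ gives
$$\sum_{i\in N^-}t_i\le(1-T+o(1))\,n. \tag{18}$$

Fix $\epsilon\in(0,1)$. If $z_e<\infty$, call $i>k$ *shallow* when $t_i>(1-\epsilon)\bar s(z_e)t_k$, and choose $z_*<z_e$ with $\bar s(z_*)>(1-\epsilon)\bar s(z_e)$. If $z_e=\infty$, no index is shallow, and we choose $z_*$ with $\bar s(z_*)>1$.

Shallow indices lie in $N^-$. By Theorem 1 and Lemma 5(c), they satisfy
$$\mathbb Er_i\le\mathbb Er_k\le\frac{\rho+o(1)}{1-\epsilon}\,t_i .$$

For every other $i>k$, Lemma 5(a) with $\lambda=z_*t_k$ shows that $\lambda_i<z_*t_k$. If moreover $\lambda_i>L_n$, then (a) and (b) give $i\in N^-$ and
$$r_i\le(1+o(1))\frac{t_i}{\bar w(\lambda_i/t_k)}\le(\rho+o(1))\,t_i.$$
Add these bounds to (17), and use (18) and uniform integrability. We get $\limsup\mathbb ER(\hat H_k)/n\le\rho/(1-\epsilon)$. Letting $\epsilon\to0$ completes the upper bound.

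*The lower bound.* It is trivial for $\gamma=0$, so let $\gamma>0$. Take $d=k+1$ and $\Sigma$ proportional to $\operatorname{diag}(1,\dots,1,t)$, with $0<t<1-\sqrt\gamma$. Here
$$\bar\nu=\gamma\delta_1,\qquad\bar w=1-\frac\gamma{1-\bar s},\qquad z_e=(1-\sqrt\gamma)^2,\qquad\bar s(z_e)=1-\sqrt\gamma.$$
Choose $z_*<z_e$ with $\bar s(z_*)>t$. Proposition 1 and Lemma 5(a) give $L_n<\lambda_d<z_*t_k$.

In the proof of Lemma 5 we may take $J=\{d\}$, so that $v$ in (16) is a nonzero scalar. The first identity of (16) and (15) give $\lambda_d=(1+o(1))\bar w\,t_d$. That is, $\bar s(\lambda_d/t_k)\to t$. By Lemma 5(b),
$$\frac{R(\hat H_k)}{R_k^*}=\frac{r_d}{t_d}\longrightarrow\Big(1-\frac\gamma{1-t}\Big)^{-1}$$
in probability. Apply Fatou's lemma and let $t\uparrow1-\sqrt\gamma$. The limit is $\rho$.

For $d>k+1$, append eigenvalues and let them tend to zero at fixed $n$. The subspace $\hat H_k$ converges almost surely to that of the $(k+1)$-dimensional problem. By Fatou's lemma, the supremum in dimension $d$ is at least that in dimension $k+1$. Finally, Theorem 1 identifies the supremum with $\mathcal M(n,k,d)$. □

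## 7 Future work: model selection and other distributions

Theorem 2 gives a rule for selecting $k$ from Gaussian data, a problem raised in [1]. Fix $0<\eta<1$ and put
$$\varepsilon_k=\frac{\sqrt{k+1}+\sqrt{2\log(n/\eta)}+3}{\sqrt n}.$$
With probability at least $1-\eta$, every $k<d$ with $\varepsilon_k<1$ satisfies
$$R(\hat H_k)\le(1-\varepsilon_k)^{-2}\sum_{i>k}\lambda_i .$$
One may therefore take the least $k$ for which this observable bound meets a prescribed error.

Several questions remain open. Our proof of (1) uses compactness and gives no rate. In particular, for $k\to\infty$ with $k=o(n)$, it does not show that $\mathcal M-1\sim\sqrt{k/n}$, although we expect this. Theorem 3 concerns only the Marchenko–Pastur equation, but Theorems 1, 2 and 4 use normality. It would be interesting to know for which other distributions the ratio $1/(1-\sqrt{k/n})$ persists.
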